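\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MR}{\operatorname{MR}}
\newcommand{\OR}{\operatorname{OR}}
\newcommand{\LD}{\operatorname{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{When Is Predicting a Dynamical System\\ Easier than Online Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting the next state of a dynamical system is an online learning problem in which every label becomes the next instance. Raman, Subedi and Tewari showed that under the 0-1 loss this constraint does not change which classes are agnostically learnable. We ask how much it can help under the squared loss, and find that the answer depends on the geometry of the state space. On a closed bounded convex subset of Hilbert space, the two notions of learnability agree if and only if the set is compact. On a polytope, we determine all possible pairs of regret exponents. On the Euclidean ball, a class with logarithmic next-state regret can have online regret $T^{1/4}$ in dimension two, $T^{1/3}$ in \emph{every} finite dimension from three on, and $T$ in infinite dimension. Each of these rates is the largest possible up to logarithmic factors.
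\end{abstract}

\section{Introduction}

Many processes are modeled by a state that is updated by a fixed rule. The state may be a population density in an interval, a vector of genotype frequencies in a simplex, or a signal of bounded energy in a ball. A forecaster who does not know the rule holds a class $\F\subseteq\X^\X$ of candidates, observes states $x_0,x_1,\dots\in\X$, and predicts each state before it appears. \citet{rst25} measure performance by the \emph{Markovian regret}, which compares the forecaster with the best one-step predictions $f(x_{t-1})$, $f\in\F$, on an arbitrary sequence of states.

Any online learner for $\F$ can play this game by treating $(x_{t-1},x_t)$ as a labeled example. The game differs from online learning only in that nature must use each label as the next instance. Under the 0-1 loss, \citet{rst25} show that this has no effect on learnability, since both games are learnable exactly when the Littlestone dimension is finite. They suggest the squared loss on a subset of Hilbert space as a setting for further study. In that setting we ask the following question.

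\begin{quote}
\emph{If a class has small Markovian regret, how large can its online regret be?}
\end{quote}

Equivalently, how much can be lost by treating a dynamical system as a regression problem? Write $T^{\alpha}$ and $T^{\beta}$ for the growth rates of the minimax online and Markovian regrets over $T$ rounds. For closed bounded convex $\X$ and arbitrary $\F$, we prove the following.

\begin{itemize}
\item[(i)] The two games have the same learnable classes if and only if $\X$ is compact. Every noncompact $\X$ carries a class with logarithmic Markovian regret and linear online regret. On the unit ball of $\ell_2$, a class of linear contractions does this.

\item[(ii)] On a polytope, the possible exponents are exactly those with $0\le\beta\le\alpha\le 2\beta/(1+\beta)$. Thus, even on $[0,1]$, online regret $T^{1/2}$ can coexist with Markovian regret $T^{1/3}$.

\item[(iii)] On the unit ball of dimension $m$, the largest $\alpha$ compatible with $\beta=0$ is
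\[
\begin{array}{c|cccc}
\text{dimension } m & 1 & 2 & 3,4,5,\dots & \infty\\ \hline
\alpha^\star_m & 0 & 1/4 & 1/3 & 1
\end{array}
\]
Moreover, $\alpha\le(1+3\beta)/(3+\beta)$ on the ball of every finite dimension.
\end{itemize}

These results come from the cost of steering. To present an instance of its choice, nature must leave the orbit predicted by the comparator, and a learner who hedges profits from the jump. Under the squared loss, nature can wait until the learner stops hedging. Waiting takes time, which explains (ii). It also forces nature to disclose the comparator's values at the states it visits. A polytope has finitely many extreme points, so little is disclosed. In infinite dimension a single value can disclose everything.

The finite-dimensional ball lies between these cases and needs the most work. Our constructions make each function spell out its identity, one bit per round, along a cycle on the sphere. The matching upper bounds use strategies for nature that ration what is disclosed, followed by a chaining argument that tracks distance to the sphere. The aggregation, covering and duality tools that we use are standard.

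\subsection{Related Works}

The closest work is \citet{rst25}. Their lower bound inserts extra rounds between the examples of an online game, and our reductions do the same. Their inserted rounds are cheap because, under the 0-1 loss, a state drawn from many candidates defeats the learner nearly as often as the comparator. Under the squared loss the learner can predict the mean, so a different argument is needed. Functions that reveal their own identity appear in their separation for Flow regret, and we borrow that device. The online side of the 0-1 problem is settled by \citet{hanneke23} and \citet{ashkezari26}.

Regret against Markov predictors was studied by \citet{feder92} and \citet{vovk06}. \citet{han13} bound the regret against general strategies by a sequential Rademacher complexity in which histories and outcomes are decoupled. Our results quantify the loss from decoupling instances and labels in the minimax game itself. There are also regret bounds for particular families of linear and nonlinear systems \citep{ghai20,dogariu25}. We know of no earlier squared-loss lower bound on the Markovian regret of an arbitrary class in terms of its online regret.

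For online regression, \citet{rakhlin14} developed chaining with a negative quadratic term, which we adapt. Our dimension is a variant of the gapped dimension of \citet{jia25}. Measuring the gap by the value of a game is in the spirit of \citet{rstunified}. Classes of linear operators that are not online learnable were given by \citet{rstoperators}.

\section{Preliminaries}

\subsection{Markovian and Online Regret}

Throughout, $\X$ is a nonempty closed convex subset of the unit ball of a real separable Hilbert space, and $\F\subseteq\X^\X$ is nonempty. We write $B^m$ for the unit ball of $\mathbb R^m$ and $B^\infty$ for that of $\ell_2$. The regret of a prediction $z$ relative to a prediction $a$ on the outcome $y$ is
\[
r(z,a;y):=\|z-y\|^2-\|a-y\|^2=2\ip{a-z}{y-z}-\|a-z\|^2 .
\]
In the Markovian game, the learner chooses $z_t\in\X$ after seeing $x_0,\dots,x_{t-1}$. In the online game, it chooses $z_t\in\X$ after seeing $(x_1,y_1),\dots,(x_{t-1},y_{t-1})$ and $x_t$. The minimax regrets are
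\begin{align*}
\MR_T(\F)&:=\inf_{\text{learners}}\ \sup_{x_0,\dots,x_T\in\X}\ \sup_{f\in\F}\ \sum_{t=1}^T r(z_t,f(x_{t-1});x_t),\\
\OR_T(\F)&:=\inf_{\text{learners}}\ \sup_{x_1,y_1,\dots,x_T,y_T\in\X}\ \sup_{f\in\F}\ \sum_{t=1}^T r(z_t,f(x_t);y_t).
\end{align*}
They satisfy $0\le\MR_T\le\OR_T\le4T$. Replacing a random prediction by its mean does not increase the expected loss. We therefore take learners to be deterministic, and nature may react to their predictions.

\begin{definition}[Learnability and Regret Exponents]
A class is \emph{learnable under Markovian regret} if $\MR_T(\F)=o(T)$, and \emph{online learnable} if $\OR_T(\F)=o(T)$. Its exponents are
\[
\alpha(\F):=\limsup_{T\to\infty}\frac{\ln(1+\OR_T(\F))}{\ln T},\qquad
\beta(\F):=\limsup_{T\to\infty}\frac{\ln(1+\MR_T(\F))}{\ln T}.
\]
\end{definition}

We abbreviate $M_T:=\MR_T(\F)+5$. The letter $C$ denotes constants that may depend on $\X$, and $\tilde\Omega$ hides logarithmic factors. We use four standard facts.
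\begin{itemize}
\item[(F1)] The function $r$ is affine in $y$ and $4$-Lipschitz in each argument.
\item[(F2)] A learner's regret bound for horizon $T$ holds on every prefix, because a prefix can be continued with data on which $f$ has no loss. In particular, both minimax regrets are nondecreasing in $T$.
\item[(F3)] Any $K$ learners can be combined into one whose loss exceeds that of the best by at most $8\ln K$, because the loss is $\frac18$-exp-concave \citep[Section 3.3]{cbl}.
\item[(F4)] A sum $S$ of $s$ independent uniform signs has $\E|S|\ge\sqrt{s/2}$ (Khinchine's inequality).
\end{itemize}

\subsection{Combinatorial Dimensions}

For $a,p\in\X$, let $W_s(a,p)$ be the minimax online regret over $s$ rounds against the two constant functions $a$ and $p$.

\begin{definition}[Regret-gapped dimension]
Consider a complete binary tree whose internal nodes and edges are labeled by states. It is \emph{$(s,g)$-shattered} by $\F$ if
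\begin{itemize}
\item[(i)] for each root-to-leaf path, some $f\in\F$ maps the label of every internal node on the path to the label of the edge by which the path leaves it, and
\item[(ii)] the labels $a,p$ of the two edges leaving any node satisfy $W_s(a,p)>g$.
\end{itemize}
We write $\LD_{s,g}(\F)$ for the supremum of the depths of such trees, with $\LD_{s,g}(\emptyset)=-1$.
\end{definition}

Replacing (ii) by $a\ne p$ gives the Littlestone dimension. We measure the gap by regret because two predictions at a given distance are easier to compete with near the boundary of $\X$ than deep inside it.

\section{Warmup: Learnability}

Call a finite set $H\subseteq\X$ an \emph{$\epsilon$-hub set} if every point of $\X$ is within distance $\epsilon$ of the convex hull of $H$. Our first result converts a Markovian learner into an online learner.

\begin{theorem}[Reduction]\label{thm:reduction}
Let $\X$ be compact, let $H$ be an $\epsilon$-hub set with $\epsilon\ge0$, let $T\ge2$, and let $N$ be the size of a $\frac1T$-net of $\X$. For every $\F$ and $n$,
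\[
\OR_n(\F)\le M_T+26\,n\Bigl(\epsilon+\sqrt{M_T/T}\Bigr)+8|H|\ln N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:reduction}. After paying to learn the comparator's values on $H$, we run the Markovian learner on a sequence of hubs. While its prediction is far from the comparator's, some hub increases its regret. Once its prediction is close, jumping to the next online instance costs little.

\begin{theorem}[Equivalence and Compactness]\label{thm:compact}\leavevmode
\begin{itemize}
\item[(i)] If $\X$ is compact, a class is learnable under Markovian regret if and only if it is online learnable.
\item[(ii)] If $\X$ is not compact, some class has $\MR_T(\F)=O(\log T)$ and $\OR_T(\F)=\Omega(T)$.
\item[(iii)] If $\X=B^\infty$, the class in (ii) can be chosen to consist of linear contractions.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:compact} is proved in Appendix~\ref{app:compact}. In (ii) and (iii), each function has a private direction, and it can outperform a constant predictor only if the states move in that direction. A sequence of length $T$ has a noticeable component in only polynomially many of these directions.

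\section{Minimax Rates}

\subsection{Polytopes}

The vertices of a polytope form a $0$-hub set. For these state spaces, Theorem~\ref{thm:reduction} gives the best possible relation between the exponents.

\begin{theorem}[Exponents on Polytopes]\label{thm:polytope}
Let $\X$ be a polytope with more than one point. There is a class with exponents $(\alpha,\beta)$ if and only if
\[
0\le\beta\le\alpha\le\frac{2\beta}{1+\beta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:polytope}. The two boundary curves are attained by classes that differ only in where their informative instances are placed. Online regret does not depend on this placement, whereas Markovian regret does.

\subsection{Euclidean Balls}

On a polytope, $\beta=0$ forces $\alpha=0$. On the Hilbert ball, it places no restriction on $\alpha$. Our main result determines what it forces on every ball.

\begin{theorem}[Dimension Thresholds]\label{thm:ball}
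Let $\X=B^m$, and set $\alpha^\star_1=0$, $\alpha^\star_2=\frac14$, $\alpha^\star_m=\frac13$ for $3\le m<\infty$, and $\alpha^\star_\infty=1$.
\begin{itemize}
\item[(i)] Every class with $\beta(\F)=0$ has $\alpha(\F)\le\alpha^\star_m$.
\item[(ii)] Some class has $\MR_T(\F)=O(\log T)$ and $\OR_T(\F)=\tilde\Omega(T^{\alpha^\star_m})$.
\end{itemize}
\end{theorem}

For $m=1$, part (i) is contained in Theorem~\ref{thm:polytope}, and two constant functions give (ii). The case $m=\infty$ is Theorem~\ref{thm:compact}. In the remaining dimensions, part (i) follows from the next theorem, proved in Appendix~\ref{app:upper}.

\begin{theorem}[Transfer Bounds on Balls]\label{thm:transfer}
Let $\X=B^m$ with $m<\infty$, and let $n,T\ge2$.
\begin{itemize}
\item[(i)] $\OR_n(\F)\le C\log^3(nT)\bigl(M_T^{2/3}n^{1/3}+n\sqrt{M_T/T}\bigr)$. Consequently $\alpha\le\frac{1+3\beta}{3+\beta}$.
\item[(ii)] If $m=2$, then $\OR_n(\F)\le C\,M_{n^5}\,n^{1/4}\log^4 n$.
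\end{itemize}
\end{theorem}

The constructions for Theorem~\ref{thm:ball}(ii) are in Appendix~\ref{app:lower}. Away from a set of query states, each function moves around a cycle of $D$ points near the sphere, and its distance from the sphere encodes its answers to the queries. If nature follows the cycle, it discloses the answers. If it takes a shortcut, a learner who hedges toward the center profits in proportion to the squared length of the shortcut. The cycle should therefore have $\|v_i-v_j\|^2$ at least of order $|i-j|/D$. A two-dimensional sphere admits such points up to logarithmic factors, while a circle falls short by a factor of $D$. This is why the exponent changes between $m=2$ and $m=3$. Theorem~\ref{thm:transfer}(i) shows that finitely many further dimensions cannot raise it.

\section{Discussion and Future Directions}

Under the squared loss, the link between labels and instances can make prediction polynomially easier, and it can make an unlearnable class learnable. Several questions remain. For balls of finite dimension $m\ge2$ we determined the largest $\alpha$ at $\beta=0$, but we do not know it for $0<\beta<1$. Our finite-dimensional examples are discontinuous, and a uniform Lipschitz bound may change the exponents. Finally, Theorem~\ref{thm:compact} shows that no dimension characterizing online learnability can characterize Markovian learnability on a noncompact state space. It would be interesting to find one that does.

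\appendix

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

\begin{lemma}\label{lem:hub}
Suppose that all functions in $\G\subseteq\X^\X$ agree on an $\epsilon$-hub set $H$, that $T\ge2$, and that $\MR_T(\G)<M\le T\epsilon^2$. Then $\OR_n(\G)\le M+22\epsilon n$ for every $n$.
\end{lemma}

\begin{proof}
We may assume $\epsilon\le1$. Suppose first that all online labels lie in $H$. Take a Markovian learner with regret at most $M$ for horizon $T$, and start it at a hub. When it is at a hub, let $z$ be its prediction and let $a$ be the common value of $\G$ there. We make one of two moves.

\emph{Wait.} If $\|z-a\|>3\epsilon$, feed it the hub $y$ that maximizes $r(z,a;y)$. Some $\bar a$ in the convex hull of $H$ has $\|\bar a-a\|\le\epsilon$. Since $r$ is affine in $y$,
\[
r(z,a;y)\ge r(z,a;\bar a)\ge\|z-a\|^2-2\epsilon\|z-a\|\ge3\epsilon^2 .
\]

\emph{Serve.} If $\|z-a\|\le3\epsilon$, feed it the pending online instance. This round has regret at least $-12\epsilon$ by (F1). Use its next prediction as the online prediction, and then feed it the online label, which is a hub.

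When fewer than two of the $T$ rounds remain, end the epoch and start a fresh copy of the learner. Consider an epoch with $w$ waits and $s$ serves. By (F2), the online regret of this epoch against any $f\in\G$ is at most $M-3\epsilon^2w+12\epsilon s$. A completed epoch has $w+2s\ge T/2$, so $3\epsilon^2w\ge\frac32M-6\epsilon s$, and its online regret is at most $18\epsilon s-M/2$. In particular $s\ge1$ in a completed epoch, so every instance is eventually served. Summing over epochs gives regret at most $M+18\epsilon n$.

For general labels, replace $y_t$ by an independent random hub $Y_t$ with $\|\E Y_t-y_t\|\le\epsilon$. The prediction in round $t$ is independent of $Y_t$. By (F1), the expected regret against each $f$ increases by at most $4\epsilon n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\tilde\F$ be obtained by rounding all values of the functions in $\F$ to the net. By (F1),
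\begin{equation}\label{eq:round}
\MR_T(\tilde\F)\le\MR_T(\F)+4<M_T,\qquad \OR_n(\F)\le\OR_n(\tilde\F)+4n/T .
\end{equation}
Partition $\tilde\F$ into at most $N^{|H|}$ classes according to the values on $H$. Apply Lemma~\ref{lem:hub} to each class, with $\max\{\epsilon,\sqrt{M_T/T}\}$ in place of $\epsilon$, and combine the learners by (F3). Finally, use $1/T\le\sqrt{M_T/T}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:compact}}\label{app:compact}

\begin{proof}[Proof of (i)]
A compact set has $\epsilon$-hub sets for all $\epsilon>0$. Theorem~\ref{thm:reduction} therefore gives $\limsup_n\OR_n(\F)/n\le26(\epsilon+\sqrt{M_T/T})$ for all $\epsilon>0$ and $T\ge2$. If $\MR_T(\F)=o(T)$, the right side can be made arbitrarily small. The converse follows from $\MR_T\le\OR_T$.
\end{proof}

\begin{lemma}\label{lem:names}
Let $\F=\{f_1,f_2,\dots\}$ and $w\in\X$. Suppose that functions $\psi_i:\X\to[0,\infty)$ satisfy $\sum_i\psi_i(x)^2\le20$ for all $x$. Suppose also that for every $i$ and every finite sequence $x_0,\dots,x_s$,
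\begin{equation}\label{eq:names}
\sum_{t=1}^s r(w,f_i(x_{t-1});x_t)\le1+2\sum_{t=1}^s\psi_i(x_t).
\end{equation}
Then $\MR_T(\F)=O(\log T)$.
\end{lemma}

\begin{proof}
Append $i$ to a list in the first round in which $\psi_i(x_t)>1/T$. The list has at most $20T^3$ entries. Expert $j$ predicts $w$ until the $j$th entry $i$ has been appended, and follows $f_i$ afterwards. One more expert always predicts $w$. By \eqref{eq:names}, for every $i$ some expert has regret at most $3+2\sqrt{20}$ against $f_i$. Now apply (F3).
\end{proof}

Let $S_1,S_2,\dots$ enumerate the finite sets of positive integers.

\begin{proof}[Proof of (ii)]
Take a sequence in $\X$ with no norm-convergent subsequence. A subsequence converges weakly to a point $w$, which lies in $\X$ because $\X$ is closed and convex. Write its terms as $w+u_i$. Passing to a further subsequence, we may assume that $\|u_i\|\ge c$ for some $c\in(0,1]$, and that $|\ip{u_i}{u_j}|\le4^{-j}$ for $i<j$. The Gram matrix of the $u_i$ has absolute row sums at most $5$, so its norm is at most $5$. Hence $\psi_i(x):=|\ip{u_i}{x-w}|$ satisfies $\sum_i\psi_i(x)^2\le5\|x-w\|^2\le20$.

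Let $\gamma=c^2/8$, $q_j=w+\frac{\gamma}{2j}u_1$ and $Q=\{q_1,q_2,\dots\}$. Define
\[
f_i(q_j)=w+\gamma u_1\mathbf 1\{j\in S_i\},\qquad f_i(x)=w+u_i\quad(x\notin Q).
\]
In the online game, present $q_1,\dots,q_T$ with independent uniform labels from $\{w,w+\gamma u_1\}$. Some $f_i$ has zero loss, so $\OR_T(\F)\ge T\gamma^2c^2/4$.

It remains to check \eqref{eq:names}. A round from $Q$ to $Q$ contributes at most $0$. A round from $Q$ to its complement contributes at most $8\gamma=c^2$. A round starting outside $Q$ contributes at most $2\psi_i(x_t)-c^2$. Every round of the second kind, unless it is the last round, is followed by one of the third kind. Thus \eqref{eq:names} holds, and Lemma~\ref{lem:names} applies.
\end{proof}

\begin{proof}[Proof of (iii)]
Write $\ell_2$ as an orthogonal sum of countably many copies of itself, with points $x=(x',x'',x^{(1)},x^{(2)},\dots)$. Let $P_i$ project onto the coordinates in $S_i$. Let $f_i(x)$ have component $P_ix'$ in the second copy, component $x''$ in the copy indexed by $(i)$, and zero elsewhere. This is a linear contraction, and
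\begin{align*}
r(0,f_i(x_{t-1});x_t)&=2\ip{P_ix'_{t-1}}{x''_t}-\|P_ix'_{t-1}\|^2+2\ip{x''_{t-1}}{x^{(i)}_t}-\|x''_{t-1}\|^2\\
&\le\|x''_t\|^2-\|x''_{t-1}\|^2+2\|x_t^{(i)}\|.
\end{align*}
Summing gives \eqref{eq:names} with $w=0$ and $\psi_i(x)=\|x^{(i)}\|$. In the online game, present $(e_j,0,0,\dots)$ for $j\le T$, with independent uniform labels from $\{0,(0,e_j,0,\dots)\}$. Some $f_i$ has zero loss, so $\OR_T(\F)\ge T/4$.
\end{proof}

\section{Games with Two Constant Predictions}

In this appendix $\X=B^m$. We write $b(p):=1-\|p\|$ for the distance from $p$ to the sphere.

\begin{lemma}\label{lem:two}
Let $a,p\in B^m$ and $\Delta=\|a-p\|$, and let $\theta=2^{-j}$ with $j\ge1$.
\begin{itemize}
\item[(i)] If $\Delta>0$ and $s\ge1/\Delta$, then $W_s(a,p)\ge\Delta/64$.
\item[(ii)] If $W_{1/\theta}(a,p)\le\theta/64$, then $\Delta\le\theta$ and $\Delta\, b(p)\le3\theta^{3/2}$.
\item[(iii)] If $W_1(a,p)\le\theta^2/4$, then $\Delta\le\theta$ and $\Delta\, b(p)\le3\theta^2$. Moreover, with $c=(1-\theta)p$ and $\tau=1-\|c\|^2$, every $y\in B^m$ satisfies
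\[
|\ip{a-p}{y-c}|\le3\theta^2\ell(y),\qquad\text{where }\ \ell(y):=2+2\ip{c}{c-y}/\tau .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Assume $\Delta>0$ and let $u=(a-p)/\Delta$.

(i) By symmetry, assume $\|a\|\le\|p\|$. Then $r(p,a;u)=2\Delta+\|p\|^2-\|a\|^2\ge2\Delta$. Nature plays the label $p$ as long as the prediction is farther than $\Delta/8$ from $p$. If this lasts $\lceil1/\Delta\rceil$ rounds, the regret against $p$ is at least $\Delta/64$. Otherwise, nature plays $u$ in the first round with a close prediction. By (F1), that round has regret at least $3\Delta/2$ against $a$. There are at most $1/\Delta$ earlier rounds, each with regret at least $-\Delta^2$ against $a$. The total is at least $\Delta/2$. In both cases, (F2) finishes the proof.

(ii) Part (i) gives $\Delta\le\theta$. Play $s=1/\theta$ labels $p\pm b(p)u$ with independent uniform signs, whose sum is $S$. The expected regret against $p$ is nonnegative, and the loss of $p$ exceeds that of $a$ by $2\Delta b(p)S-s\Delta^2$. By (F4),
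\[
\theta/64\ge\E\max\{0,\,2\Delta b(p)S-s\Delta^2\}\ge\Delta b(p)/\sqrt{2\theta}-\theta ,
\]
which gives the second bound.

(iii) Let $c'\pm v\in B^m$. For any prediction $z$, averaging $r(z,a;c'+v)$ and $r(z,p;c'-v)$ shows that
\[
W_1(a,p)\ge\ip{a-p}{v}-\tfrac12\bigl(\|a-c'\|^2+\|p-c'\|^2\bigr).
\]
Taking $c'=(a+p)/2$ and $v=(a-p)/2$ gives $W_1(a,p)\ge\Delta^2/4$, so $\Delta\le\theta$. Now take $c'=c$. Since $\|p-c\|\le\theta$ and $\|a-c\|\le2\theta$, we get
\begin{equation}\label{eq:symmetric}
|\ip{a-p}{v}|\le3\theta^2\qquad\text{whenever }c\pm v\in B^m .
\end{equation}
The choice $v=b(p)u$ gives $\Delta b(p)\le3\theta^2$.

For the last claim, write $\ell=\ell(y)$. We have $\|y-c\|^2\le\tau+2\ip c{c-y}=\tau(\ell-1)$, so $\ell\ge1$. Let $v=(y-c)/\ell$. Then $c+v\in B^m$ by convexity, and
\[
\|c-v\|^2\le1-\tau+\frac{\tau(\ell-2)}{\ell}+\frac{\tau(\ell-1)}{\ell^2}\le1 .
\]
So \eqref{eq:symmetric} applies to $v$.
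\end{proof}

\section{Proof of Theorem~\ref{thm:polytope}}\label{app:polytope}

\paragraph{Necessity.}
Clearly $0\le\beta\le\alpha\le1$. Taking $H$ to be the vertex set in Theorem~\ref{thm:reduction} gives $\OR_n\le M_T+26n\sqrt{M_T/T}+C\log T$. If $M_T=O(T^{\beta'})$ with $\beta'>0$, the choice $T=\lceil n^{2/(1+\beta')}\rceil$ gives $\alpha\le2\beta'/(1+\beta')$. Let $\beta'$ decrease to $\beta$.

\paragraph{Reduction to the interval.}
Let $I$ be a segment joining two points of $\X$ at maximal distance. The orthogonal projection $\Pi$ onto its line maps $\X$ onto $I$. Extend a class on $I$ to $\X$ by replacing $f$ with $f\circ\Pi$. For $z,a\in I$ we have $r(z,a;y)=r(z,a;\Pi y)$, so neither minimax regret increases. On data in $I$, projecting a prediction does not increase its loss, so neither decreases. After scaling, it suffices to construct classes on $[0,1]$.

Fix $p>0$. For $k\ge1$, let $\gamma=2^{-k}$ and $d=\lceil\gamma^{-1-p}\rceil$, and choose a set $Q_k\subset(0,1)$ of $d$ points. Let $\F_k$ consist of all functions that take values in $\{0,\gamma\}$ on $Q_k$ and vanish elsewhere. Put $\F=\bigcup_k\F_k$. Over $T$ rounds, the zero predictor has regret at most $4$ against every $\F_k$ with $k>\log_2T$. By (F3), each minimax regret of $\F$ is within $O(\log T)$ of the supremum over $k$ of the corresponding regret of $\F_k$.

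\paragraph{The online exponent.}
We claim that
\begin{equation}\label{eq:interval}
\OR_n(\F_k)\le\min\{n\gamma^2,\,28\gamma d\},\qquad \OR_{d/\gamma}(\F_k)\ge\gamma d/128 .
\end{equation}
These bounds give $\alpha(\F)=p/(p+2)$ for every choice of the sets $Q_k$.

The lower bound follows by applying Lemma~\ref{lem:two}(i), rescaled to $[0,1]$, at each point of $Q_k$ in turn. The bound $n\gamma^2$ is achieved by predicting $\gamma$ on $Q_k$ and $0$ elsewhere.

For the remaining bound, it suffices to achieve regret $28\gamma$ against the constants $0$ and $\gamma$, separately at each point of $Q_k$. Let $R_0,R_1$ be the cumulative regrets against these constants. Set $\eta=1/(40\gamma)$ and $\pi=e^{\eta R_1}/(e^{\eta R_0}+e^{\eta R_1})$. Predict $s\gamma$, where $s\in(0,1)$ solves $(1-\pi)s=\frac32\pi(1-s)$. On the label $y$, the two regrets are
\[
r_0=s\,[s\gamma^2-2\gamma y],\qquad r_1=(1-s)\,[2\gamma y-(1+s)\gamma^2].
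\]
Put $K=\pi(1-s)$ and $\phi=\gamma y+\gamma^2/2$. Both brackets are at most $\min\{4\gamma,4\phi\}$ in absolute value, and
\[
(1-\pi)r_0+\pi r_1\le-K\phi,\qquad(1-\pi)r_0^2+\pi r_1^2\le40\gamma K\phi .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, the sum $e^{\eta R_0}+e^{\eta R_1}$ never increases. Both regrets therefore stay below $40\gamma\ln2\le28\gamma$.

\paragraph{Distant instances.}
Take $Q_k\subset[\frac12,1)$. In the Markovian game, predict $\gamma$ from states in $Q_k$ and $\gamma^2$ from all other states. The regret of a round is at most $0$ if it stays in $Q_k$, at most $\gamma^2$ if it exits, at most $\gamma^4-\gamma^2$ if it enters, and at most $\gamma^4$ if it stays outside. Exits outnumber entries by at most one. Together with \eqref{eq:interval}, this gives
\[
\MR_T(\F_k)\le\min\{T\gamma^4+1,\,28\gamma d\}=O(T^{p/(p+4)}).
\]
So $\beta(\F)\le p/(p+4)=\alpha(\F)/(2-\alpha(\F))$.

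\paragraph{Nearby instances.}
Take $Q_k\subset(0,\gamma^2)$. A Markovian learner for $\F_k$ yields an online learner as follows. Answer $0$ on instances outside $Q_k$ and discard them. Round the other labels to $\{0,1\}$ at random without bias, and feed the sequence $0,x_1,y_1,x_2,y_2,\dots$ to the Markovian learner. In a round whose outcome is an instance, every function predicts $0$, so the regret is at least $-\gamma^4$. Hence $\MR_{2n}(\F_k)\ge\OR_n(\F_k)-n\gamma^4$. At $n=d/\gamma$, this is at least $\gamma d(\frac1{128}-\gamma^2)$. So $\beta(\F)=\alpha(\F)$.

\paragraph{All pairs.}
Let $(\alpha,\beta)$ lie in the stated region with $0<\beta<1$. Then $0<\alpha<1$ and $\alpha/(2-\alpha)\le\beta$. Take the union of a distant class with online exponent $\alpha$ and a nearby class with online exponent $\beta$. By (F3), its exponents are $(\alpha,\beta)$. A singleton gives $(0,0)$. The class of all maps has $\alpha=1$, and hence $\beta=1$ by necessity. \qed

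\section{Proof of Theorem~\ref{thm:transfer}}\label{app:upper}

Fix $T\ge2$ and write $M=M_T$. Round $\F$ to a class $\tilde\F$ with values in a $\frac1T$-net $\mathcal N\subset B^m$ of size $N\le(3T)^m$. By \eqref{eq:round}, $\MR_T(\tilde\F)<M$, and it suffices to bound $\OR_n(\tilde\F)$. We first bound the regret-gapped dimensions of $\tilde\F$ and then apply chaining.

\subsection{Bounding the Dimensions}

\begin{lemma}\label{lem:split}
Let $V$ be a set of at least two leaves of a complete binary tree of depth $D$. Some node has at least $|V|/(2D)$ leaves of $V$ below each of its children.
\end{lemma}

\begin{proof}
Walk down from the root, always to a child with at least as many leaves of $V$ as its sibling. The $D$ siblings that are passed over contain $|V|-1\ge|V|/2$ leaves of $V$. Take the parent of the one with the most.
\end{proof}

\begin{lemma}\label{lem:dimension}
Let $\theta=2^{-j}\ge60(M/T)^{1/4}$ with $j\ge1$.
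\begin{itemize}
\item[(i)] $\LD_{1,\theta^2/4}(\tilde\F)\le CM\theta^{-2}\log T$.
\item[(ii)] If $m=2$, then $\LD_{1/\theta,\,\theta/64}(\tilde\F)\le CM\theta^{-1}\log T$.
\end{itemize}
\end{lemma}

\begin{proof}
In each part, take a shattered tree of depth $D\ge1$ and identify its leaves with $2^D$ witnessing functions. We show that
\begin{equation}\label{eq:implicit}
D\le A\log_2(2DNT),
\end{equation}
with $A=CM\theta^{-2}$ in (i) and $A=CM\theta^{-1}$ in (ii). In both cases $A\le CT$. So \eqref{eq:implicit} implies $\log D\le C\log T$, and substituting this back gives $D\le CA\log T$.

(i) Let $\epsilon=\theta^2/32$, and fix a Markovian learner for $\tilde\F$ with regret at most $M$. Nature keeps a set $V$ of leaves, initially all of them. It moves as long as $|V|\ge2NT$ and at least two rounds remain. Let $x$ be the current state and $z$ the learner's prediction. Call a value $a$ \emph{heavy} if at least $|V|/(NT)$ functions in $V$ have $f(x)=a$. At least $(1-1/T)|V|$ functions have heavy values. For a heavy $a$, write $a-z=\Delta u$ with $\Delta\ge0$ and $\|u\|=1$. Nature makes the first applicable move below.

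\begin{itemize}
\item[(a)] \emph{Some heavy $a$ has $\Delta\le\epsilon$.} Keep only the functions with $f(x)=a$. At least two remain, so Lemma~\ref{lem:split} gives a node. Play its label as the next state, with regret at least $-4\epsilon$. In the following round, some outcome gives regret more than $\theta^2/4=8\epsilon$ against one of the node's two edge labels. Play that outcome and keep the functions below that edge.

\item[(b)] \emph{Some heavy $a$ has $\ip zu\le0.9$.} Keep only the functions with $f(x)=a$, and play $u$. Since $\ip au\le1$, we have $\Delta\le1-\ip zu$. Therefore
\[
r(z,a;u)=2\Delta(1-\ip zu)-\Delta^2\ge\Delta(1-\ip zu)\ge\epsilon/10 .
\]

\item[(c)] \emph{Every heavy $a$ has $\Delta>\epsilon$ and $\ip zu>0.9$.} Keep all functions with heavy values, and play $y=z/\|z\|$. For each heavy $a$ we have $\ip yu>0.9$, and $\ip ay\le1$ gives $b(z)\ge0.9\Delta$. Therefore
\[
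r(z,a;y)=2b(z)\Delta\ip yu-\Delta^2\ge0.62\Delta^2\ge\epsilon^2/2 .
\]
\end{itemize}

Every move takes at most two rounds, leaves $V$ nonempty, and adds at least $\epsilon^2/2$ to the regret against every surviving function. Since $(T-1)\epsilon^2/4>M$, fact (F2) shows that nature cannot stop for lack of rounds. So it stops with $|V|<2NT$.

Let $K$ be the number of moves of types (a) and (b). Each adds at least $\epsilon/10$ to the regret, so $K\le10M/\epsilon$. Each divides $|V|$ by at most $2DNT$. The moves of type (c) together retain a fraction at least $(1-1/T)^T\ge1/4$. Thus $2^D<8NT(2DNT)^K\le(2DNT)^{K+2}$, which proves \eqref{eq:implicit}.

(ii) Let $\epsilon=\theta^2/2816$, so that $M\le T\epsilon^2$. The vertices of an inscribed regular polygon give an $\epsilon$-hub set $H$ with $|H|\le C/\theta$. Some set $V$ of at least $2^DN^{-|H|}$ leaves agrees on $H$. Put $K=\lfloor\log_2|V|/\log_2(2D)\rfloor$.

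In the online game against $V$, nature can repeat the following step $K$ times. It applies Lemma~\ref{lem:split} to the surviving leaves and presents the resulting instance $1/\theta$ times. It forces regret more than $\theta/64$ against one of the two edge labels, and keeps the leaves below that edge. Comparing with Lemma~\ref{lem:hub},
\[
K\theta/64\le\OR_{K/\theta}(V)\le M+22\epsilon K/\theta=M+K\theta/128 .
\]
Hence $K\le128M/\theta$. Since $D\le|H|\log_2N+(K+1)\log_2(2D)$, this proves \eqref{eq:implicit}.
\end{proof}

\subsection{Covering and Chaining}

The next lemma uses the expert construction of \citet{bendavid09}, based on the algorithm of \citet{littlestone88}.

\begin{lemma}\label{lem:cover}
Let $g\ge0$ and $D=\LD_{s,g}(\tilde\F)<\infty$. There are at most $(nN+1)^D$ experts, each mapping $x_1,\dots,x_t$ to a point $p_t\in\mathcal N$, with the following property. For every $f\in\tilde\F$ and every $x_1,\dots,x_n$, some expert has $W_s(f(x_t),p_t)\le g$ for all $t\le n$.
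\end{lemma}

\begin{proof}
An expert is specified by at most $D$ rounds and a value in $\mathcal N$ for each. It keeps a version space $V$, initially $\tilde\F$. In a specified round, it outputs the specified value and restricts $V$ to the functions with that value at $x_t$. In any other round, it outputs a $p$ that maximizes $\LD_{s,g}(\{h\in V:h(x_t)=p\})$.

Given $f$, specify the value $f(x_t)$ in exactly those rounds where the default output would have $W_s(f(x_t),p)>g$. Each such round lowers $\LD_{s,g}(V)$. Otherwise, the restrictions to $f(x_t)$ and to $p$ would both have full dimension, and $V$ would shatter a deeper tree. Since $f$ stays in $V$, at most $D$ rounds are specified.
\end{proof}

\paragraph{Duality.}
We follow \citet{abernethy09}. Rounding labels to a finite $\frac1n$-net costs at most $4$. For labels in this net, the value $U_0$ of the online game is given by $U_n=-\inf_f\sum_t\|f(x_t)-y_t\|^2$ and
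\[
U_{t-1}=\sup_{x_t}\min_{z}\max_{y_t}\bigl[\|z-y_t\|^2+U_t\bigr]
=\sup_{x_t}\max_{P}\ \E_{y_t\sim P}\bigl[\|\E_Py_t-y_t\|^2+U_t\bigr].
\]
The second equality is the minimax theorem, since the expected payoff is convex in $z\in B^m$ and linear in the label distribution $P$. Choose each $x_t$ within $1/n$ of the supremum. This gives a finitely supported process in which $x_t$ and $\mu_t:=\E[y_t\mid y_{<t}]$ are \emph{predictable}, meaning that they are functions of $y_{<t}$. Put $\xi_t=y_t-\mu_t$, and for $f\in\tilde\F$ put $a_t=f(x_t)$ and $\Delta_t=\|a_t-\mu_t\|$. Then
\begin{equation}\label{eq:dual}
\OR_n(\tilde\F)\le5+\E\sup_{f\in\tilde\F}\sum_{t=1}^n\bigl[2\ip{\xi_t}{a_t-\mu_t}-\Delta_t^2\bigr].
\end{equation}

Because labels lie in the ball, $\E[\|\xi_t\|^2\mid y_{<t}]\le1-\|\mu_t\|^2\le2b(\mu_t)$. Let $\U$ be a finite family of predictable sequences with $\|u_t\|\le\lambda/4$. Then
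\begin{equation}\label{eq:maximal}
\E\max_{u\in\U}\sum_{t=1}^n\Bigl[2\ip{\xi_t}{u_t}-\frac8\lambda b(\mu_t)\|u_t\|^2\Bigr]\le\lambda\ln|\U| .
\end{equation}
Indeed, $|2\ip{\xi_t}{u_t}|\le\lambda$. So $e^x\le1+x+x^2$ shows, one round at a time, that the exponential of $1/\lambda$ times each sum has mean at most $1$. Summing over $\U$ and applying Jensen's inequality gives \eqref{eq:maximal}.

\paragraph{The chain.}
Let $\theta_j=2^{-j}$ for $0\le j\le J$, where $J$ is chosen below. At each level $j\ge1$, take the experts of Lemma~\ref{lem:cover} with the following parameters:
\[
\text{part (i): }(s,g)=(1,\theta_j^2/4),\ \ \nu_j=\theta_j^2;\qquad
\text{part (ii): }(s,g)=(1/\theta_j,\theta_j/64),\ \ \nu_j=\theta_j^{3/2}.
\]
Let $D_j$ be the corresponding dimension, and set $D_0=0$ and $\nu_0=1$.

To an expert with outputs $p_t$, associate the point of $\{a\in\mathcal N:W_s(a,p_t)\le g\}$ nearest to $\mu_t$. This gives one predictable sequence per expert. Given $f$ and a realization, choose at each level an expert that matches $f$ as in Lemma~\ref{lem:cover}, and call its sequence $z_t^j$. Set $z_t^0=\mu_t$. For $0\le j\le J$,
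\[
\|z_t^j-a_t\|\le2\min\{\Delta_t,\theta_j\},\qquad\|z_t^j-a_t\|\,b(a_t)\le8\nu_j .
\]
For $j=0$ this is immediate. For $j\ge1$ it follows from $\|z^j_t-\mu_t\|\le\Delta_t$, from Lemma~\ref{lem:two} applied to both $a_t$ and $z_t^j$, and from $b(a_t)\le b(p_t)+\theta_j$.

The links $u_t^j=z_t^j-z_t^{j-1}$ therefore satisfy $\|u_t^j\|\le\min\{4\Delta_t,6\theta_j\}$ and $\|u_t^j\|b(a_t)\le40\nu_j$. Since $b(\mu_t)\le\min\{1,b(a_t)+\Delta_t\}$, we obtain
\[
b(\mu_t)\|u_t^j\|^2\le\min\{16\Delta_t^2,\,196\nu_j\Delta_t\}.
\]
Let $\U_j$ consist of all differences between a level-$j$ sequence and a level-$(j-1)$ sequence, with every term of norm above $6\theta_j$ replaced by $0$. This is a fixed family of predictable sequences, and the links of $f$ agree with one of its members on the given realization. Let $\lambda_j\ge24\theta_j$, and let $Z_j$ be the maximum in \eqref{eq:maximal} for $\U_j$ and $\lambda_j$. Simultaneously for all $f$,
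\begin{equation}\label{eq:level}
\sum_t2\ip{\xi_t}{u_t^j}\le Z_j+\frac1{\lambda_j}\sum_t\min\{128\Delta_t^2,\,1568\nu_j\Delta_t\},
\qquad\E Z_j\le\lambda_j(D_j+D_{j-1})\ln(nN+1).
\end{equation}
We substitute $a_t-\mu_t=\sum_{j\le J}u_t^j+(a_t-z_t^J)$ into \eqref{eq:dual}.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(i)]
Let $\theta_*=\max\{(M/n)^{1/3},60(M/T)^{1/4}\}$. If $\theta_*>1/2$, the claim follows from $\OR_n\le4n$. Otherwise, choose $J$ so that $\theta:=\theta_J\in[\theta_*,2\theta_*)$. Then $1\le J\le\log_2n$. Take $\lambda_j=24\theta_j^2/\theta$. By Lemma~\ref{lem:dimension}(i), $\E Z_j\le CM\theta^{-1}\log^2(nT)$. The other term in \eqref{eq:level} is at most $C\theta\Delta_t$ per round.

For the remainder, apply Lemma~\ref{lem:two}(iii) to the output $p_t$ of the level-$J$ expert, obtaining $c_t,\tau_t,\ell_t$. Using it for both $a_t$ and $z_t^J$, at the points $y_t$ and $\mu_t$, gives
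\[
\ip{\xi_t}{a_t-z_t^J}\le6\theta^2\bigl(\ell_t(y_t)+\ell_t(\mu_t)\bigr)=12\theta^2\ell_t(\mu_t)+\ip{\xi_t}{v_t},
\qquad v_t:=-12\theta^2c_t/\tau_t .
\]
We have $\tau_t\ge b(c_t)\ge\theta$ and $\|c_t-\mu_t\|\le2\theta+\Delta_t$. In particular, $b(\mu_t)\le3\tau_t+\Delta_t$. It follows that
\[
\ell_t(\mu_t)\le6+2\Delta_t/\theta,\qquad\|v_t\|\le12\theta,\qquad b(\mu_t)\|v_t\|^2\le144\theta^2(3\theta+\Delta_t).
\]
There is one predictable sequence $(v_t)$ per level-$J$ expert, so \eqref{eq:maximal} applies with $\lambda=48\theta$. The remainder thus contributes at most $C\theta(\theta+\Delta_t)$ per round, plus a random variable that does not depend on $f$ and has mean at most $CM\theta^{-1}\log^2(nT)$.

Finally, $CJ\theta(\theta+\Delta_t)-\Delta_t^2\le C'J^2\theta^2$ for a constant $C'$. So \eqref{eq:dual} gives
\[
\OR_n(\tilde\F)\le C\log^3(nT)\bigl(M/\theta+n\theta^2\bigr),
\]
and the choice of $\theta$ yields the stated bound. If $M_T=O(T^{\beta'})$, taking $T=\lceil n^{4/(3+\beta')}\rceil$ gives $\alpha\le(1+3\beta')/(3+\beta')$. Let $\beta'$ decrease to $\beta$.
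\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}(ii)]
Take $T=n^5$ and $J=\lceil\log_2n\rceil$. We may assume $M\le n/120^4$, since otherwise the claim follows from $\OR_n\le4n$. Then Lemma~\ref{lem:dimension}(ii) applies at every level. Since $\|a_t-z_t^J\|\le2/n$, the remainder contributes at most $8$ in total.

For levels with $\theta_j\ge n^{-1/4}$, take $\lambda_j=256J$. Their per-round terms in \eqref{eq:level} sum to at most $\Delta_t^2/2$. For the other levels, take $\lambda_j=24\theta_jn^{1/4}$. Their per-round terms sum to at most $CJn^{-3/8}\Delta_t$, which is at most $\Delta_t^2/2+C'J^2n^{-3/4}$. At every level, $\E Z_j\le CMn^{1/4}\log^3n$. Summing in \eqref{eq:dual} gives $\OR_n(\tilde\F)\le CMn^{1/4}\log^4n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ball}(ii)}\label{app:lower}

Let $2\le m<\infty$. We first build classes with bounded Markovian regret and large online regret at one horizon, and then take their union.

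\subsection{A Single Scale}

Let $D=4^k$ with $k\ge2$, and let $0<\kappa\le1$. Suppose that unit vectors $v_1,\dots,v_D$ satisfy
\begin{equation}\label{eq:cycle}
\|v_i-e_1\|\le1/k,\qquad\|v_i-v_j\|^2\ge8\kappa|i-j|/D\qquad(1\le i,j\le D).
\end{equation}
Put $v_{D+1}=v_1$, and set
\[
d=D/8,\qquad\tau=\kappa/32,\qquad\delta=\tau/D,\qquad\gamma=\sqrt{\delta/D}.
\]
Choose words $\chi^\sigma\in\{0,1\}^D$, indexed by $\sigma\in\{-1,1\}^d$, at pairwise Hamming distance at least $D/4$. The greedy (Gilbert--Varshamov) choice succeeds, because by Hoeffding's inequality a Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ words.

The query states are $q_j=-e_1/j$ for $j\ge1$, and $Q$ is the set of all of them. For $x\notin Q$, let $i(x)\in\{1,\dots,D\}$ be the least index that maximizes $\ip x{v_i}$. Let $\F_k=\{f_\sigma:\sigma\in\{-1,1\}^d\}$, where
\[
f_\sigma(q_j)=\begin{cases}\gamma\sigma_je_2,&j\le d,\\0,&j>d,\end{cases}
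\qquad\qquad
f_\sigma(x)=\bigl(1-\delta\chi^\sigma_{i(x)}\bigr)\,v_{i(x)+1}\quad(x\notin Q).
\]

\begin{lemma}\label{lem:gadget}
We have $\OR_n(\F_k)\ge D/20$ for $n\ge4D^3/\kappa$, and $\MR_T(\F_k)\le200$ for every $T$.
\end{lemma}

\begin{proof}[Proof of the online bound]
Present each of $q_1,\dots,q_d$ for $s=\lfloor\gamma^{-2}\rfloor$ rounds, with independent uniform labels $\pm e_2$. The learner's expected loss is at least $1$ per round. By (F4), each query contributes expected regret at least $\gamma\sqrt{2s}-s\gamma^2$. This is at least $0.4$, because $s\gamma^2\in[\frac12,1]$. The number of rounds is at most $d/\gamma^2=4D^3/\kappa$.
\end{proof}

\begin{proof}[Proof of the Markovian bound]
For a round with $x_{t-1}\notin Q$, put
\[
i_t=i(x_{t-1}),\qquad h_t=1-\ip{x_t}{v_{i_t+1}}\in[0,2].
\]
The loss of the prediction $(1-s)v_{i_t+1}$ is $(h_t-s)^2$ plus a term that does not depend on $s$. If $x_t\in Q$, then $h_t\ge1$. If $y\notin Q$ and $j=i(y)$, then for every $l\le D$,
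\begin{equation}\label{eq:shortcut}
1-\ip y{v_l}\ge1-\tfrac12\|v_j+v_l\|\ge\tfrac18\|v_j-v_l\|^2\ge\kappa|j-l|/D .
\end{equation}

\emph{Blocks.} A block starts at a state outside $Q$. Its first part lasts until $D$ rounds have been played or the sum of the $h_t$ in the block reaches $1$. In particular, it ends upon entering $Q$. Let $G$ be the sum of the $h_t$ over the first part, so that $G\le3$. If the state is now in $Q$, the block continues up to and including the round that leaves $Q$. The game consists of complete blocks, possibly preceded by an initial stay in $Q$ and followed by one incomplete block.

\emph{The learner.} Let $\eta=D/2048$. During a block, the learner uses the fixed distribution $\pi(\sigma)\propto e^{-\eta L_\sigma}$, where $L_\sigma$ is the loss of $f_\sigma$ on the earlier complete blocks. Let $U$ be the probability that two independent draws from $\pi$ differ, and let $\epsilon=U\delta/64$. From a state in $Q$, the learner predicts $\E_\pi f_\sigma(x_{t-1})$. From any other state, it predicts
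\[
\bigl(1-\delta\,\E_\pi\chi^\sigma_{i_t}-\epsilon\bigr)\,v_{i_t+1}.
\]
During an initial stay in $Q$, it uses the uniform distribution as $\pi$.

\emph{The learner beats the average.} Fix a complete block. Let $\ell_\sigma$ be the loss of $f_\sigma$ on it, and let $A$ be $\E_\pi\ell_\sigma$ minus the learner's loss. Rounds that start in $Q$ contribute nonnegatively to $A$, by convexity. Any other round contributes
\[
\delta^2\Var_\pi(\chi^\sigma_{i_t})+2\epsilon\bigl(h_t-\delta\,\E_\pi\chi^\sigma_{i_t}\bigr)-\epsilon^2
\ \ge\ \delta^2\Var_\pi(\chi^\sigma_{i_t})+2\epsilon h_t-3\epsilon\delta .
\]
There are at most $D$ such rounds, so
\begin{equation}\label{eq:advantage}
A\ge\delta^2\sum_t\Var_\pi(\chi^\sigma_{i_t})+2\epsilon G-3\epsilon\tau .
\end{equation}
We claim that $A\ge\epsilon(G+\tau)$. This follows at once from \eqref{eq:advantage} if $G\ge4\tau$.

Suppose that $G<4\tau$. Then the block has $D$ rounds and never enters $Q$. By \eqref{eq:shortcut}, its indices $i_t$ lift from residues modulo $D$ to integers $p_1,\dots,p_D$ with $p_{t+1}=p_t+1+\zeta_t$ and $\sum_t|\zeta_t|\le DG/\kappa\le D/8$. Consider the unvisited integers in $[p_1,p_1+D-1]$. Those below $\max_tp_t$ are jumped over by a forward step, so they number at most $\sum_t\max\{\zeta_t,0\}$. The others exceed $p_D$, so they number at most $\sum_t\max\{-\zeta_t,0\}$. Thus the block misses at most $D/8$ indices.

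Any two distinct codewords therefore differ on at least $D/8$ visited indices. The variance of a bit is half the probability that two independent copies of it differ, so $\sum_t\Var_\pi(\chi^\sigma_{i_t})\ge UD/16$. The first term of \eqref{eq:advantage} is then at least $U\delta\tau/16=4\epsilon\tau$, which proves the claim.

\emph{The advantage pays for the variance.} On a round from $Q$ to $Q$, all functions have the same loss, because $Q$ is orthogonal to $e_2$. On the round that leaves $Q$, their losses differ by at most $4\gamma$, and this round occurs only if $G\ge1$. On any other round, their losses differ by at most $2\delta h_t+\delta^2$. Hence
\[
\rho:=\max_{\sigma,\sigma'}|\ell_\sigma-\ell_{\sigma'}|\le2\delta(G+\tau)+4\gamma\,\mathbf 1\{G\ge1\}.
\]
Using $G+\tau\le4$, $\delta\le1/D$ and $\gamma^2=\delta/D$, we get $\rho^2\le64\delta(G+\tau)/D$. In particular $\rho\le3/D$, so $\eta\rho\le1$. Moreover,
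\[
\eta\Var_\pi(\ell_\sigma)\le\eta U\rho^2/2\le\epsilon(G+\tau)\le A .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, the learner's loss on the block is at most
\[
\E_\pi\ell_\sigma-\eta\Var_\pi(\ell_\sigma)\le-\frac1\eta\ln\E_\pi e^{-\eta\ell_\sigma}.
\]
The right side telescopes over the complete blocks, so the regret on them is at most $d\ln2/\eta=256\ln2$. The initial stay in $Q$ costs at most $4\gamma$. On the incomplete block, \eqref{eq:advantage} and the bound on $\rho$ still hold, so it costs at most $3\epsilon\tau+3/D$. The total is below $200$.
\end{proof}

\subsection{The Cycles and the Union}

For $m=2$, let $v_i$ make the angle $i/(kD)$ with $e_1$. Then $\|v_i-v_j\|\ge|i-j|/(2kD)$, so \eqref{eq:cycle} holds with $\kappa=1/(32k^2D)$.

For $m\ge3$, we order a Cantor set in the plane, in the spirit of \citet{whitney35}. Write $i-1$ with $k$ digits in base $4$, most significant first, and identify the digits with the vectors $\omega_{i,1},\dots,\omega_{i,k}\in\{0,e_2,e_3,e_2+e_3\}$. With $\lambda=\frac12(1-\frac1{2k})$, put
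\[
w_i=\frac1{2k}\sum_{l=1}^k\lambda^l\omega_{i,l},\qquad v_i=\sqrt{1-\|w_i\|^2}\;e_1+w_i .
\]
Then $\|v_i-e_1\|\le\sqrt2\,\|w_i\|\le1/k$. Suppose that the digits for $i$ and $j$ first differ in position $l$. Then $|i-j|<4D\cdot4^{-l}$. In a coordinate where $\omega_{i,l}$ and $\omega_{j,l}$ differ, the vectors $v_i$ and $v_j$ differ by at least
\[
\frac1{2k}\Bigl(\lambda^l-\frac{\lambda^{l+1}}{1-\lambda}\Bigr)\ge\frac{\lambda^l}{4k^2}\ge\frac{2^{-l}}{8k^2}.
\]
So \eqref{eq:cycle} holds with $\kappa=1/(2048k^4)$.

In either case, let $\F=\bigcup_{k\ge2}\F_k$. For large $n$, apply Lemma~\ref{lem:gadget} with the largest $k$ such that $4D^3/\kappa\le n$. This gives $\OR_n(\F)=\tilde\Omega(n^{1/4})$ for $m=2$, and $\OR_n(\F)=\tilde\Omega(n^{1/3})$ for $m\ge3$.

Every function in $\F_k$ is uniformly within $2/k$ of the map that equals $0$ on $Q$ and $e_1$ elsewhere. By (F1), following that map for $T$ rounds has regret at most $8$ against every $\F_k$ with $k>T$. Combine it by (F3) with the learners of Lemma~\ref{lem:gadget} for $2\le k\le T$. This gives $\MR_T(\F)\le200+8\ln T$. \qed

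\end{document}
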